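# On the Sharp Nonconvex Multiplier Rule for Vector Programming Problems with Semialgebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which nonconvex approximations of the support function of $F$ give a Karush-Kuhn-Tucker rule for a vector problem with the constraint $0\in F(x)$, when $F$ is a Lipschitz semialgebraic (or definable) mapping between Euclidean spaces with closed convex values. The limiting and the symmetric subdifferentials do not. We introduce saddle subdifferentials $S_0\subset S_1\subset\cdots$, which lie between the limiting subdifferential $S_0$ and Clarke's. Under a regularity condition, the rule holds with $S_k$ whenever the exposed faces of the values of $F$ have dimension at most $k$. Conversely, a subdifferential with three standard properties gives the rule for all such constraints only if it contains $S_k$ on definable locally Lipschitz functions. For compact strictly convex values, the limiting subdifferential suffices and the regularity condition is equivalent to metric regularity. For mappings from $\mathbb R^n$ into a Banach space that satisfy only continuity assumptions, we obtain a weaker nonconvex rule.

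**Mathematics Subject Classification:** Primary 90C29; Secondary 49J52, 49K35.

**Key words:** Approximation, Karush-Kuhn-Tucker multipliers, Regularity condition, Saddle subdifferential, Support function.

## 1. Introduction

Optimality conditions for multiobjective problems with set-valued constraints come in two forms. One uses normals to the graph of the constraint mapping, and has a well developed nonconvex theory [19]. The other, due to Dien [6] and continued by Dien and Yen [7], replaces the constraint by the scalar functions
$$C_F(y^*,x)=\sup_{y\in F(x)}\langle y^*,y\rangle$$
and uses their Clarke subdifferentials. The general theorems that pass from normals to support functions, due to Rockafellar [21] and Ioffe [14], involve convex hulls.

We study the problem
$$(P):\quad\begin{cases} f(x)\to M\text{-optimal}\\ \text{subject to } 0\in F(x),\end{cases}$$
where $f$ is a locally Lipschitz mapping of an open set $U\subset\mathbb R^n$ into $\mathbb R^d$, $M\subset\mathbb R^d$ is a convex cone with $M\ne-M$, and $F$ has closed convex values.

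Amahroq and Gadhi [2] proposed to replace Clarke's subdifferential in Dien's rule by an upper semicontinuous approximation in the sense of [1, 16]. Their new example of an approximation was the nonconvex symmetric subdifferential. Their proof discards a convex hull, and Example 2 below shows that the resulting statement fails even for piecewise affine support functions. This leaves the question behind their paper: *how small can the approximation of the support function be?*

We answer it for Lipschitz mappings $F:U\rightrightarrows\mathbb R^m$ that are semialgebraic or, more generally, definable in an o-minimal structure. A Fréchet subgradient is a slope whose removal leaves the directional derivative with a minimum at the origin. We also admit slopes whose removal leaves a saddle that is concave along a subspace of dimension at most $k$. Taking limits gives a subdifferential $S_k$. For these mappings $F$ we prove the following.

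- The rule holds with $S_k$ for regular problems if the exposed faces of the sets $F(x)$ have dimension at most $k$ (Theorem 2). One can always take $k=m-1$.
- A subdifferential with the properties (D1)–(D3) of Section 3 gives the rule for this class if and only if it contains $S_k$ on definable functions (Theorem 3).
- For compact strictly convex values, the limiting normals to the graph of $F$ are recovered exactly from $C_F$, with no convex hull (Corollary 2).

The rule is not stronger than the one stated with normals to the graph. It is optimal, in the sense of Theorem 3, among rules stated through the scalar functions $C_F(y^*,\cdot)$. Theorem 3 is thus a counterpart of Ioffe's minimality theorem for the limiting subdifferential [13].

The main tool is a subgradient formula, without convexification, for $\sup_y L(x,y)$ when $L$ is definable, Lipschitz in $x$ and concave in $y$ (Theorem 1). Guo, Ye and Zhang [12] study such value functions for smooth data, and Pauwels [20] studies definable ones by means of conservative fields. Our saddles are related to the local minimax points of [15, 18]. The proof combines a generic perturbation, in the spirit of [9], with an argument resembling Federer's dimension reduction [10].

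Without definability or Lipschitz continuity, we show that a nonconvex rule survives with Vichery's homological subdifferential [25]. On definable data it is strictly weaker than Theorem 2. We do not determine the smallest approximation outside the definable class.

Section 2 contains the definitions and the formula for suprema. The multiplier rule and its converse are in Section 3. Section 4 treats continuous data, and Section 5 gives an application to mathematical programming under uncertainty.

## 2. Preliminaries

We write $\widehat\partial$, $\partial$ and $\partial_C$ for the Fréchet, limiting and Clarke subdifferentials, and $\partial^0\varphi=\partial\varphi\cup[-\partial(-\varphi)]$ for the symmetric one. Their standard calculus is in [5, 19, 22]. The Euclidean norm is $|\cdot|$, and $\mathbb B$ denotes a closed unit ball.

A feasible point $\bar x$ is *$M$-optimal* if every feasible $x$ with $f(x)-f(\bar x)\in M$ also satisfies $f(\bar x)-f(x)\in M$.

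Throughout, $F$ is lower semicontinuous on $U$ with nonempty closed convex values in a Banach space $Y$. Its barrier cone $Y_F^*=\{y^*:C_F(y^*,x)<\infty\}$ is assumed independent of $x$. Then $C_F$ is lower semicontinuous on $\mathbb B_{Y^*}\times U$, with the weak* topology on the ball, and
$$\rho(x):=d(0,F(x))=\max_{y^*\in\mathbb B_{Y^*}}-C_F(y^*,x).\tag{1}$$

The word *definable* refers to a fixed o-minimal structure on the real field [8]; it may be read as *semialgebraic*. Sets described by first-order formulas in definable data are definable. We use three facts about a definable locally Lipschitz function $\varphi$ on an open set.

**(F1)** $\varphi$ is $C^2$ on a dense open subset [8].

**(F2)** The directional derivative $\varphi'(x;\cdot)$ exists and is definable, Lipschitz and positively homogeneous. The difference quotients converge to it uniformly on bounded sets. Moreover, $\varphi(x')-\varphi(x)-\langle p,x'-x\rangle=o(|x'-x|)$ uniformly in $p\in\partial_C\varphi(x')$ [3].

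**(F3)** Every nonempty definable subset $\Sigma$ of the domain has a point $w$ near which $\Sigma$ is a $C^1$ manifold, and at which all elements of $\partial_C\varphi(w)$ have the same restriction to $T_w\Sigma$.

Fact (F3) is the projection formula of [4], applied to a stratification compatible with $\Sigma$ and to a stratum of maximal dimension in $\Sigma$.

**DEFINITION 1.** *A positively homogeneous Lipschitz function $h:\mathbb R^n\to\mathbb R$ is a $k$-saddle if there is a linear subspace $E$ with $\dim E\le k$ such that*

1. *$h$ is concave on $\xi+E$ for every $\xi\in\mathbb R^n$;*
2. *$h\le0$ on $E$;*
3. *$\sup_{e\in E}h(\xi+e)\ge0$ for every $\xi\in\mathbb R^n$.*

*For a definable locally Lipschitz function $\varphi$, put*
$$\widehat S_k\varphi(x)=\{p:\varphi'(x;\cdot)-\langle p,\cdot\rangle\text{ is a }k\text{-saddle}\},\qquad S_k\varphi(x)=\operatorname*{Lim\,sup}_{x'\to x}\widehat S_k\varphi(x').$$
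*We call $S_k$ the saddle subdifferential of order $k$.*

**PROPOSITION 1.** *Let $\varphi$ be definable and locally Lipschitz.*

*(a) $\partial\varphi=S_0\varphi\subset S_1\varphi\subset\cdots\subset S_n\varphi\subset\partial_C\varphi$.*

*(b) If $\lambda>0$, $G$ is a surjective affine mapping and $a$ is an affine function, then*
$$S_k(\lambda\varphi\circ G+a)(x)\subset\lambda G'^{\,T}S_k\varphi(Gx)+\nabla a.$$

*(c) $S_k\varphi(x)$ is an approximation of $\varphi$ at $x$ in the sense of [1], that is,*
$$\varphi(x')-\varphi(x)\in\langle S_k\varphi(x),x'-x\rangle+o(|x'-x|).$$

*Proof.* (a) A $0$-saddle is just a nonnegative function of the type considered, so $\widehat S_0=\widehat\partial$. Let $p\notin\partial_C\varphi(x)$ and $h=\varphi'(x;\cdot)-\langle p,\cdot\rangle$. By separation there is $\xi$ with $h(\xi+w)\le h(w)-1$ for all $w$. Conditions 2 and 3 then cannot both hold.

(b) By (a), an element of $\widehat S_k(\lambda\varphi\circ G+a)(x)$ has the form $\lambda G'^{\,T}p+\nabla a$. If $h\circ G'$ is a saddle with subspace $E$, then $h$ is a saddle with subspace $G'E$. Now pass to limits.

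(c) Apply (F2) with $p\in\partial\varphi(x')$. The distance from such $p$ to $\partial\varphi(x)$ tends to zero as $x'\to x$. □

**EXAMPLE 1.** Let $\varphi=-|\cdot|$ on $\mathbb R^k$, $k\ge1$. Then $0\in S_k\varphi(0)$. If $\dim E<k$ and $|p|<1$, condition 3 fails at a unit vector orthogonal to $E$. Since the gradients away from the origin have norm one, $0\notin S_{k-1}\varphi(0)$.

Next let
$$\varphi(u)=-|u_1|-|u_2|-\min(|u_1|,|u_2|)\qquad(u\in\mathbb R^2).$$
This function has convex creases along both diagonals, so condition 1 forces $E=\{0\}$ at the origin. Hence $\widehat S_2\varphi(0)=\emptyset$. For $u\neq0$, every $p\in\partial_C\varphi(u)$ satisfies $\langle p,u\rangle=\varphi(u)\le-|u|$. Thus $S_2\varphi(0)$ misses the open unit disc, whereas $\partial^0\varphi(0)$ contains it.

We turn to suprema. In the next two lemmas, $W\subset\mathbb R^m$ is open and convex, and $L:U\times W\to\mathbb R$ is definable, concave in $y$ and $\ell$-Lipschitz in $x$. Such a function is locally Lipschitz in $(x,y)$. Let $k(x,y)$ be the dimension of the superdifferential of $L(x,\cdot)$ at $y$.

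Call a triple $(x,y,p)$ *balanced* if, for some $z\in\mathbb R^m$, the function
$$H(\xi,\eta)=L'(x,y;\xi,\eta)-\langle p,\xi\rangle+\langle z,\eta\rangle$$
satisfies
$$H(0,\eta)\le0\ \text{ for all }\eta,\qquad \sup_\eta H(\xi,\eta)\ge0\ \text{ for all }\xi.\tag{2}$$
The balanced triples form a definable set.

**LEMMA 1.** *Let $C\subset W$ be nonempty, compact, convex and definable, let $\bar z\in\mathbb R^m$, and put*
$$V_C(x)=\max_{y\in C}\,[L(x,y)+\langle\bar z,y\rangle].$$
*Let $\psi$ be a polynomial and $B\subset U$ a closed ball such that all minimizers of $V_C+\psi$ on $B$ are interior. Then for every $\varepsilon>0$ there is a balanced triple $(x,y,p)$ with*
$$x\in B,\quad y\in C,\quad |p+\nabla\psi(x)|<\varepsilon,\quad L(x,y)+\langle\bar z,y\rangle>V_C(x)-\varepsilon.$$

*Proof.* For $\delta>0$ define
$$\Phi(x,z)=\max_{y\in C}\Big[L(x,y)-\frac\delta2|y|^2+\langle z,y\rangle\Big],$$
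$$v(z,q)=\min_{x\in B}\,[\Phi(x,z)+\psi(x)-\langle q,x\rangle].$$
Fix $\delta$ small and consider $(z,q)$ close to $(\bar z,0)$. Every minimizer $x$ defining $v(z,q)$ is then interior. Together with the maximizer $y$ defining $\Phi(x,z)$ and with $p=q-\nabla\psi(x)$, it satisfies the required estimates. It remains to choose $(z,q)$ so that this triple is balanced.

We first arrange that the same $x$ remains a minimizer when $z$ varies. The function
$$\Phi(x,z)-\frac{|z|^2}{2\delta}=\max_{y\in C}\Big[L(x,y)-\frac{|z-\delta y|^2}{2\delta}\Big]$$
is concave in $z$. Hence $v(z,q)-|z|^2/(2\delta)$ is concave in $(z,q)$. By (F1), we may choose $(z,q)$ in an open set where $v$ is $C^2$ and $v_{qq}$ has constant rank. On this set the minimizer is unique and equals $X=-\nabla_qv$.

The Hessian of $v-|z|^2/(2\delta)$ is negative semidefinite, so the range of $v_{qz}$ is contained in that of $v_{qq}$. Therefore $X$ has constant rank, and $\ker X'$ projects onto the $z$-space. By the constant rank theorem there is a continuous function $q(z')$, defined near $z$, with $q(z)=q$ and $X(z',q(z'))=x$. Consequently,
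$$\Phi(x',z')\ge\Phi(x,z')+\langle q(z'),x'-x\rangle-\psi(x')+\psi(x)\qquad(x'\in B).\tag{3}$$

Put $\tilde L(x',y')=L(x',y')-\frac\delta2|y'|^2+\langle z,y'\rangle$. For small $\sigma>0$, let $\omega(\sigma)=\max_{|z'-z|\le\sigma}|q(z')-q|$. We have
$$\Phi(x,z')\ge\tilde L(x,y)+\langle z'-z,y\rangle.$$
Fix $\xi$. The minimax theorem and (3) give, as $t\downarrow0$,
$$\begin{aligned}\max_{y'\in C}\,[\tilde L(x+t\xi,y')-\sigma|y'-y|]&=\min_{|z'-z|\le\sigma}[\Phi(x+t\xi,z')-\langle z'-z,y\rangle]\\&\ge\tilde L(x,y)+t\langle p,\xi\rangle-t\,\omega(\sigma)|\xi|-O(t^2).\end{aligned}\tag{4}$$
Let $y_t$ attain the maximum. Since $\tilde L(x+t\xi,y_t)\le\tilde L(x,y)+\ell t|\xi|$, inequality (4) yields $|y_t-y|=O(t)$. Any cluster point $\eta$ of $(y_t-y)/t$ satisfies
$$\tilde L'(x,y;\xi,\eta)\ge\langle p,\xi\rangle-\omega(\sigma)|\xi|.\tag{5}$$

Because $y$ maximizes $\tilde L(x,\cdot)$ on $C$, this function has a supergradient $\nu$ at $y$ that is normal to $C$. Set
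$$H(\xi,\eta)=\tilde L'(x,y;\xi,\eta)-\langle p,\xi\rangle-\langle\nu,\eta\rangle.$$
Then $H(0,\cdot)\le0$. The vector $\eta$ in (5) satisfies $\langle\nu,\eta\rangle\le0$, so $\sup H(\xi,\cdot)\ge-\omega(\sigma)|\xi|$. Letting $\sigma\downarrow0$ proves (2). □

Condition (2) still involves variations of $y$. The next lemma moves to a nearby triple at which these can be replaced by translations in $x$.

**LEMMA 2.** *Every neighborhood of a balanced triple contains a triple $(x_0,y_0,p_0)$ with*
$$p_0\in\widehat S_{k(x_0,y_0)}L(\cdot,y_0)(x_0).$$

*Proof.* Let $O$ be an open box around the given triple. Let $\Sigma$ be the projection to the $(x,y)$-space of the balanced triples in $O$. Choose $w_0=(x_0,y_0)\in\Sigma$ as in (F3), and put $T=T_{w_0}\Sigma$. Denote the projections of $T$ to $\mathbb R^n$ and $\mathbb R^m$ by $T_X$ and $T_Y$. Take $p_0$ such that $(x_0,y_0,p_0)\in O$ is balanced, with associated vector $z_0$ and function $H$.

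*Step 1: $H$ is invariant under translations by $T$.* By (F3) and Lebourg's mean value theorem, $H$ is linear on $T$ and $H(w+\tau)=H(w)+H(\tau)$ for all $w$ and all $\tau\in T$. For $(a,b)\in T$ and $s\in\mathbb R$, condition (2) gives
$$0\le\sup_\eta H(sa,\eta)=\sup_\eta H(0,\eta)+sH(a,b)=sH(a,b).$$
Thus $H(a,b)=0$.

*Step 2: we have*
$$\sup_{\eta\in T_Y}H(\xi,\eta)\ge0\qquad\text{for all }\xi.\tag{6}$$
Suppose that this fails at $\xi_1$. The function $H(\xi_1,\cdot)$ is finite and concave, so separation gives $\zeta\perp T_Y$ with
$$\sup_{\eta\in\mathbb R^m}[H(\xi_1,\eta)+\langle\zeta,\eta\rangle]<0.$$
For $t\in[0,1]$, put
$$G_t(\xi)=\sup_{\eta\in\mathbb R^m}[H(\xi,\eta)+t\langle\zeta,\eta\rangle].$$
Each of $G_0,G_1$ is finite at one point, hence everywhere, because $H$ is Lipschitz. The function $t\mapsto G_t(\xi)$ is convex and lower semicontinuous, so it is finite and continuous on $[0,1]$. The functions $G_t$ are positively homogeneous and have a common Lipschitz constant. They are invariant under $T_X$, by Step 1 and because $\zeta\perp T_Y$.

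Since $G_1(\xi_1)<0$, we have $T_X^\perp\ne\{0\}$. The minimum of $G_t$ on the unit sphere of $T_X^\perp$ is continuous in $t$, nonnegative at $t=0$ and negative at $t=1$. Hence there are $t\in[0,1)$ and a unit vector $\xi^*\perp T_X$ such that
$$G_t(\xi)\ge0=G_t(\xi^*)\qquad\text{for all }\xi.$$

Fix $\theta\in(0,1)$ so small that $\{w_0\}\times(p_0+3\theta\mathbb B)\subset O$. The function $G_t+|\cdot-\xi^*|^2$ vanishes at $\xi^*$ and is at least $\theta^2$ on the boundary of $\xi^*+\theta\mathbb B$. By Dini's theorem and (F2), for some $R$ and all small $r>0$ it differs on this ball by less than $\theta^2/3$ from
$$\max_{|\eta|\le R}\Big[\frac{L(w_0+r(\xi,\eta))-L(w_0)}r+\langle z_0+t\zeta,\eta\rangle\Big]-\langle p_0,\xi\rangle+|\xi-\xi^*|^2 .$$
The latter function therefore has only interior minimizers on the ball. Apply Lemma 1 with $\varepsilon=\theta$, $\bar z=z_0+t\zeta$ and
$$C=y_0+rR\mathbb B,\qquad B=x_0+r\xi^*+r\theta\mathbb B,$$
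$$\psi(x)=-\langle p_0,x\rangle+r^{-1}|x-x_0-r\xi^*|^2.$$
We obtain balanced triples $(x_r,y_r,p_r)$ with $x_r\in B$, $y_r\in C$ and $|p_r-p_0|\le3\theta$.

For small $r$ these triples lie in $O$, so $(x_r,y_r)\in\Sigma$. The vectors $((x_r,y_r)-w_0)/r$ are bounded, and their cluster points as $r\downarrow0$ lie in $T$. Thus $T_X$ contains a point within distance $\theta<1$ of $\xi^*$. This contradiction proves (6).

*Step 3: the saddle.* Let $N=\{\eta:H(0,\eta)=H(0,-\eta)=0\}$. The superdifferential of $H(0,\cdot)$ at zero contains the origin and has dimension $k(x_0,y_0)$. Its orthogonal complement is $N$, so $N$ has codimension $k(x_0,y_0)$. For $\eta\in N$, each function $s\mapsto H(\xi,\eta'+s\eta)$ is concave and bounded, hence constant.

Thus (6) remains true when $T_Y$ is replaced by a complement $T'$ of $N\cap T_Y$ in $T_Y$, and $\dim T'\le k(x_0,y_0)$. Choose a linear mapping $A:T'\to\mathbb R^n$ with $(-A\eta,\eta)\in T$, and put $h=H(\cdot,0)$. Step 1 gives
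$$H(\xi,\eta)=h(\xi+A\eta)\qquad(\eta\in T').$$
With $E=A(T')$, the three conditions of Definition 1 follow respectively from the concavity of $H$ in $\eta$, from (2), and from (6). Since $h=L(\cdot,y_0)'(x_0;\cdot)-\langle p_0,\cdot\rangle$, the proof is complete. □

**THEOREM 1.** *Let $Z\subset\mathbb R^m$ be nonempty and convex. Let $L:U\times Z\to\mathbb R$ be definable, concave in $y$, and Lipschitz in $x$ uniformly in $y$. Suppose that $V(x)=\sup_{y\in Z}L(x,y)$ is finite. Then for every $p\in\partial V(x)$ there are $x_j\to x$, $p_j\to p$ and $y_j\in\operatorname{ri}Z$ such that*
$$L(x_j,y_j)\to V(x),\qquad p_j\in\widehat S_{k(x_j,y_j)}L(\cdot,y_j)(x_j).$$
*Here $k(x,y)$ is computed in the affine hull of $Z$.*

*Proof.* Work in that affine hull and put $W=\operatorname{ri}Z$. By concavity, $V(x)=\sup_WL(x,\cdot)$. Since limiting subgradients are limits of proximal ones, we may assume that $p$ is proximal. Then $V+\psi$ has a strict local minimum at $x$, where $\psi=-\langle p,\cdot\rangle+c|\cdot-x|^2$ and $c$ is large.

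Let $B$ be an arbitrarily small closed ball centered at $x$. By the uniform Lipschitz condition, $V$ is a uniform limit on $B$ of functions $\max_{y\in C}L(\cdot,y)$ with $C\subset W$ a polytope. For a sufficiently good approximation, Lemma 1 applies with $\bar z=0$. Lemma 2 and the continuity of $L$ on $U\times W$ then give the result. □

We shall apply this under the following hypothesis.

**$(H_k)$** $Y=\mathbb R^m$, and $F$ is definable and Lipschitz for the Hausdorff distance. For all $x$ and all $y^*\ne0$, the face $\{y\in F(x):\langle y^*,y\rangle=C_F(y^*,x)\}$ is empty or has dimension at most $k$.

The condition on faces is automatic for $k=m-1$.

**COROLLARY 1.** *Under $(H_k)$, the following holds with $D=S_k$.*

**(E)** *For every $x\in U$ and $p\in\partial\rho(x)$ there are $x_j\to x$, $p_j\to p$ and $y_j^*\in Y_F^*\cap\mathbb B_{Y^*}$ with*
$$p_j\in D(-C_F(y_j^*,\cdot))(x_j),\qquad -C_F(y_j^*,x_j)\to\rho(x).$$

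*Proof.* Apply Theorem 1 to (1), with $Z=Y_F^*\cap\mathbb B_{Y^*}$. At $y^*\in\operatorname{ri}Z$, the relative superdifferential of $-C_F(\cdot,x)$ is a linear image of the face exposed by $y^*$. It has dimension at most $k$ if $y^*\neq0$. If $y_j^*=0$, then $C_F(y_j^*,\cdot)=0$, and $p_j=0$ is a Fréchet subgradient. □

For a subdifferential $D$, put
$$A_D(y^*,x)=\operatorname*{Lim\,sup}_{(z^*,x')\to(y^*,x),\ z^*\in Y_F^*}D(-C_F(z^*,\cdot))(x').$$
If $Y$ is infinite dimensional, the limits are taken along bounded weak* convergent nets. The set $-A_D$ plays the role of the approximation of $C_F$ in [2], and the upper limit supplies the closedness assumed there.

**DEFINITION 2.** *The problem $(P)$ is $D$-regular at $\bar x$ if there are $\delta,\gamma>0$ such that*
$$C_F(y^*,x)+\delta|x^*|\ge\gamma\|y^*\|$$
*for all $x$ near $\bar x$, $y^*\in Y_F^*$ and $x^*\in D(-C_F(y^*,\cdot))(x)$.*

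This is the condition of [2, Definition 3]. For $D=\partial_C$ it is Dien's condition, and it becomes weaker as $D$ becomes smaller.

**EXAMPLE 2.** Minimize $f(u,v,r)=r$ on $\mathbb R^3$, so that $M=-\mathbb R_+$, with
$$F(u,v,r)=\{(z,s):|z|\le1,\ s\le r-|u|-zv\}.$$
The constraint reads $r\ge|u|$, and the origin is optimal. The barrier cone is $\{(y,\lambda):\lambda\ge0\}$, on which
$$C_F((y,\lambda),(u,v,r))=\lambda(r-|u|)+|y-\lambda v|.$$

Let $Q$ be the boundary of $[-1,1]^2$. At every point, the set $\lambda(Q\times\{1\})$ contains the symmetric subdifferential of this piecewise affine function and is an approximation of it. It is independent of the point, and continuous and positively homogeneous in $(y,\lambda)$. Hence assumptions (i)–(v) of [2] hold. So does the regularity condition, since near the origin each element $x^*$ of this set satisfies
$$C_F+2|x^*|\ge|y|+\lambda.$$

Yet $\nabla f=(0,0,1)$ belongs to none of the sets $\lambda(Q\times\{1\})$. Thus [2, Theorem 2] fails for nonconvex approximations. In particular, the rule fails for the limiting and the symmetric subdifferentials. The missing slope is recovered by $S_1$, because $|u|-|v|$ is a $1$-saddle.

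## 3. Optimality Conditions

Let $M^*=\{m^*:\langle m^*,m\rangle\le0\text{ for all }m\in M\}$.

**THEOREM 2.** *Assume $(H_k)$ and let $D=S_k$. If $\bar x$ is $M$-optimal and $(P)$ is $D$-regular at $\bar x$, then there are $m^*\in M^*$ with $|m^*|=1$ and $y^*\in Y_F^*$ such that*
$$\begin{cases}0\in\partial\langle m^*,f\rangle(\bar x)+A_D(y^*,\bar x),\\ C_F(y^*,\bar x)=0.\end{cases}\tag{7}$$

*Proof.* Besides the standing assumptions, we use only property (E), the continuity of $\rho$ and the positive homogeneity of $D$.

First, for $x$ near $\bar x$,
$$\rho(x)>0,\quad p\in\partial\rho(x)\quad\Longrightarrow\quad|p|\ge\gamma/\delta.\tag{8}$$
Indeed, the sequences in (E) satisfy $-C_F(y_j^*,x_j)\le\|y_j^*\|\rho(x_j)$, so $\|y_j^*\|\to1$. Also $C_F(y_j^*,x_j)<0$ for large $j$, and regularity gives $\delta|p_j|\ge\gamma\|y_j^*\|$.

We scalarize as in [6, 2]. Choose $m_1\in\operatorname{ri}M$ and put
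$$M_j=j^{-1}m_1+\operatorname{cl}M\subset\operatorname{ri}M,\qquad e_j(x)=d(f(x)-f(\bar x),M_j).$$
Then $e_j>0$ at every feasible point $x$. Otherwise $w=f(x)-f(\bar x)$ lies in $\operatorname{ri}M$, and optimality gives $-w\in M$. It follows that $0\in\operatorname{ri}M$, so $M$ is a subspace, contrary to $M\ne-M$.

Let $\ell$ be a Lipschitz constant of $f$ near $\bar x$, and put $K=(\ell+1)\delta/\gamma$. Let $x_j$ minimize
$$e_j+K\rho+|\cdot-\bar x|^2$$
on a small closed ball centered at $\bar x$. Since $e_j(\bar x)\to0$, we have $x_j\to\bar x$. For large $j$, the sum rule gives
$$0=a_j+Kb_j+2(x_j-\bar x),\qquad a_j\in\partial e_j(x_j),\quad b_j\in\partial\rho(x_j).$$

As $|a_j|\le\ell$, implication (8) forces $\rho(x_j)=0$ for large $j$. Hence $e_j(x_j)>0$. Outside $M_j$, the distance to $M_j$ is $C^1$ and its gradient is a unit vector of $M^*$. Therefore $a_j\in\partial\langle m_j^*,f\rangle(x_j)$ for some unit vector $m_j^*\in M^*$.

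Passing to a subsequence, we obtain a unit vector $m^*\in M^*$ and $b\in\partial\rho(\bar x)$ with
$$0\in\partial\langle m^*,f\rangle(\bar x)+Kb.$$
Apply (E) to $b$, and let $z^*$ be a weak* cluster point of the resulting sequence $(y_j^*)$. Then $b\in A_D(z^*,\bar x)$. Lower semicontinuity gives $C_F(z^*,\bar x)\le0$, and feasibility gives the reverse inequality. Take $y^*=Kz^*$. □

For the converse, let $D$ assign a set $D\varphi(x)$ to every definable locally Lipschitz function, in any number of variables. Consider the following properties.

**(D1)** $D\varphi(x)$ depends only on the germ of $\varphi$ at $x$ and is contained in $\partial_C\varphi(x)$, and $D\varphi$ has closed graph.

**(D2)** The inclusion in Proposition 1(b) holds for $D$.

**(D3)** $D(\varphi'(x;\cdot))(0)\subset D\varphi(x)$.

The limiting, symmetric and Clarke subdifferentials have all three.

**THEOREM 3.** *Let $D$ satisfy (D1)–(D3), and let $k\ge0$. The following are equivalent.*

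*(a) $S_k\varphi\subset D\varphi$ for every definable locally Lipschitz function $\varphi$.*

*(b) Theorem 2 holds with $D$ in place of $S_k$.*

*(c) Multipliers satisfying (7) exist at every $\partial_C$-regular minimizer, whenever $f$ is a convex quadratic scalar function and $F$ satisfies $(H_k)$ with $Y=\mathbb R^{k+1}$.*

*Without (D3), statement (c) still implies $S_k\varphi\subset D\varphi$ for all piecewise affine $\varphi$.*

*Proof.* Under (a), $D$-regularity implies $S_k$-regularity and $A_{S_k}\subset A_D$. Thus (a) implies (b). By (D1), (b) implies (c).

Assume (c). Let $h$ be a definable $k$-saddle on $\mathbb R^n$ with subspace $E$. We claim that $0\in Dh(0)$. Since $h=t^{-1}h(t\,\cdot)$, property (D2) gives $Dh(w)\subset Dh(tw)$ for $t>0$. By (D1),
$$Dh(w)\subset Dh(0)\qquad\text{for all }w.\tag{9}$$

Fix $R>0$. For $(x,r)\in\mathbb R^n\times\mathbb R$, consider the function of $(e,\lambda)\in E\times\mathbb R$ equal to
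$$\lambda r-h(\lambda x+e)\quad\text{if }|e|\le R\lambda,\tag{10}$$
and to $+\infty$ otherwise. For $\lambda>0$, the expression $h(\lambda x+e)=\lambda h(x+e/\lambda)$ is the perspective of a concave function. Hence (10) is sublinear and lower semicontinuous, and is the support function of a nonempty closed convex set $F(x,r)$.

This mapping is definable and Lipschitz. After multiplying its values by $\mathbb R^{k-\dim E}$, it satisfies $(H_k)$ with $Y=\mathbb R^{k+1}$. The constraint $0\in F(x,r)$ means that (10) is nonnegative, that is,
$$r\ge G_R(x):=\max\{h(x+e):e\in E,\ |e|\le R\}.$$

Minimize $r+|x|^2$ under this constraint. Let $\ell$ be a Lipschitz constant of $h$. Since $G_R(0)=0$ and $G_R\ge-\ell|\cdot|$, a minimizer $(x_R,r_R)$ exists and $|x_R|\le\ell$. As $R\to\infty$, the functions $G_R$ converge uniformly on bounded sets to $\sup_{e\in E}h(\cdot+e)$, which is finite and nonnegative. From $|x_R|^2\le-G_R(x_R)$ we conclude that $x_R\to0$.

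This problem is $\partial_C$-regular. Indeed, every Clarke subgradient of (10) with respect to $(x,r)$ has last component $\lambda$. Moreover $|(e,\lambda)|\le(1+R)\lambda$, and near the minimizer (10) is at least $-c\lambda$ for some $c>0$. We may take $\delta=c+1$ and $\gamma=1/(1+R)$.

By (c), $(-2x_R,-1)$ is a limit of $D$-subgradients of functions
$$(x,r)\mapsto h(\lambda_jx+e_j)-\lambda_jr.$$
The last components show that $\lambda_j\to1$. By (D2) and (9), the first components lie in $\lambda_jDh(0)$. Hence $-2x_R\in Dh(0)$. Letting $R\to\infty$ proves the claim.

Now let $p\in\widehat S_k\varphi(x)$. Apply the claim to $h=\varphi'(x;\cdot)-\langle p,\cdot\rangle$. Properties (D2) and (D3) give $p\in D\varphi(x)$, and (a) follows from the closedness of the graph. If $\varphi$ is piecewise affine, then $\varphi'(x;\cdot)=\varphi(x+\cdot)-\varphi(x)$ near zero, so (D3) is not needed. □

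**REMARK 1.** The subdifferential $S_k$ satisfies (D1) and (D2). On piecewise affine functions it is therefore the smallest subdifferential with these two properties for which the rule holds. We do not claim (D3) for $S_k$ itself. Example 1 shows that different values of $k$ give different answers. It also shows that the symmetric subdifferential contains slopes that are never needed, while Example 2 shows that it omits slopes that are.

The next result extends the scalarization formula for coderivatives of single-valued Lipschitz mappings [19] to definable mappings with compact strictly convex values. The limiting normal cone is denoted by $N$.

**COROLLARY 2.** *Assume $(H_k)$ and let $z\in F(x)$. Then*
$$(x^*,y^*)\in N((x,z);\operatorname{gph}F)\ \Longrightarrow\ \langle y^*,z\rangle=C_F(y^*,x),\quad x^*\in A_{S_k}(y^*,x).$$
*If $k=0$ and $F$ has compact values, the converse holds. In that case, $(P)$ is $\partial$-regular at a feasible point $\bar x$ if and only if $F$ is metrically regular around $(\bar x,0)$.*

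*Proof.* The normal cone is generated by $\partial\Delta(x,z)$, where $\Delta(x,z)=d(z,F(x))$ [24]. Apply Corollary 1 to $(x,z)\mapsto F(x)-z$. By Proposition 1(b), the subgradients it provides have the form $(p_j,y_j^*)$ with $p_j\in S_k(-C_F(y_j^*,\cdot))(x_j)$. Also $\langle y_j^*,z_j\rangle-C_F(y_j^*,x_j)\to0$. Passing to the limit gives the implication.

Let $k=0$ and let the values be compact. If $y^*=0$, the Lipschitz condition gives $A_\partial(0,x)=\{0\}$, and the converse is clear. Otherwise, write $x^*$ as a limit of Fréchet subgradients $p_j$ of $-C_F(y_j^*,\cdot)$ at $x_j$, where $(y_j^*,x_j)\to(y^*,x)$. Let $z_j$ maximize $y_j^*$ on $F(x_j)$. For $z'\in F(x')$,
$$\begin{aligned}\langle p_j,x'-x_j\rangle+\langle y_j^*,z'-z_j\rangle&\le\langle p_j,x'-x_j\rangle+C_F(y_j^*,x')-C_F(y_j^*,x_j)\\&\le o(|x'-x_j|).\end{aligned}$$
Thus $(p_j,y_j^*)$ is a Fréchet normal at $(x_j,z_j)$. Since $z$ is the only maximizer of $y^*$ on $F(x)$, we have $z_j\to z$. This proves the converse.

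By Mordukhovich's criterion [22, Theorem 9.43], metric regularity now means that no unit vector $y^*$ satisfies both $C_F(y^*,\bar x)=0$ and $0\in A_\partial(y^*,\bar x)$. Definition 2 excludes such a vector, since $C_F$ is continuous. If Definition 2 fails, there are $x_j\to\bar x$, unit vectors $y_j^*$ and $x_j^*\in\partial(-C_F(y_j^*,\cdot))(x_j)$ with
$$C_F(y_j^*,x_j)+j|x_j^*|<1/j.$$
Since $C_F(y_j^*,x_j)\ge-\rho(x_j)\to0$, any cluster point of $(y_j^*)$ is such a vector. □

## 4. Continuous Data

We now drop the definability and Lipschitz continuity of $F$. We use the homological subdifferential of Vichery [25], written in terms of the lenses of Guillermou and Viterbo [11, Section 3]. The arguments are those of microlocal sheaf theory [17], and we derive what we need directly from the definition below.

Let $H_c^*$ denote rational sheaf cohomology with compact supports. For a compact pair, $H_c^*(K_0\setminus K_1)$ is the Čech cohomology $\check H^*(K_0,K_1)$. We use three standard facts [17, 23].

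- Čech cohomology is continuous under decreasing intersections of compact pairs.
- A continuous surjection of compact Hausdorff spaces with contractible fibers induces an isomorphism in Čech cohomology (Vietoris–Begle).
- If all fibers of a continuous mapping of locally compact Hausdorff spaces have $H_c^*=0$, so does its domain.

**DEFINITION 3.** *A lens is a pair $\psi_0\le\psi_1$ of $C^1$ functions on $U$ whose difference has compact support $K$. It is essential for a continuous function $\varphi$ if*
$$H_c^*(\{\psi_0\le\varphi<\psi_1\})\ne0.$$
*We write $p\in\partial_H\varphi(x)$ if there is a sequence of essential lenses for which $(x',\psi_i(x'),\nabla\psi_i(x'))$ tends to $(x,\varphi(x),p)$, uniformly for $x'\in K$ and $i=0,1$.*

**LEMMA 3.** *Let a lens be essential for $\varphi$, and put $\psi_s=(1-s)\psi_0+s\psi_1$. There are $x\in K$ and $s\in[0,1]$ with $\varphi(x)=\psi_s(x)$ and $\nabla\psi_s(x)\in\partial_H\varphi(x)$.*

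*Proof.* Take a smooth partition of unity $\chi_1,\dots,\chi_l$ on $K$ with supports of diameter less than $1/j$. Pass from $\psi_0$ to $\psi_1$ by adding the functions $\chi_i(\psi_1-\psi_0)/\nu$ in cyclic order, $\nu$ times each. By the long exact sequence of a closed subset, one of these steps is an essential lens.

For $\nu$ large, both functions of that lens are within $1/j$ of some $\psi_{s_j}$ in the $C^1$ norm. The set between them is nonempty, so it contains a point $x_j$. A cluster point of $(x_j,s_j)$ has the required properties. □

**PROPOSITION 2.** *For continuous functions, $\partial^0\varphi\subset\partial_H\varphi$. On definable locally Lipschitz functions, $\partial_H$ satisfies (D1)–(D3).*

*Proof.* Locality and closedness of the graph follow from the definition. Let $\psi_0$ touch $\varphi$ at $x$ from below, and obtain $\psi_1$ by adding a small bump at $x$. The set $\{\psi_0\le\varphi<\psi_1\}$ is then nonempty and open, so its $H_c^n$ is nonzero. If $\psi_0$ touches strictly from above, the set is $\{x\}$. This proves the first assertion.

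Let $\varphi$ be Lipschitz and $p\notin\partial_C\varphi(x)$. There is a direction along which both $\varphi-\psi_0$ and $\varphi-\psi_1$ increase strictly on segments in $K$, for every lens close to $(x,\varphi(x),p)$. A line in that direction meets $\{\psi_0\le\varphi<\psi_1\}$ in a topological sum of half-open intervals, which has $H_c^*=0$. The lens is therefore not essential. This proves (D1).

Property (D2) is clear for invertible $G$. For a coordinate projection, an essential lens has an essential slice on which the omitted coordinates are fixed. The remaining components of the subgradient are determined by (D1).

For (D3), take a lens essential for $h=\varphi'(x;\cdot)$. After adding constants tending to zero, a suitable sequence of difference quotients of $\varphi$ decreases to $h$ on $K$. By continuity of Čech cohomology, the lens is eventually essential for these functions. Lemma 3 and the closedness of the graph give $\nabla\psi_s(\xi)\in\partial_H\varphi(x)$ for some $s$ and some $\xi\in K$. Now let the lenses converge as in Definition 3. □

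**THEOREM 4.** *Let $Y$ be any Banach space and let $F$ satisfy the standing assumptions of Section 2. Suppose that $\rho$ and the functions $C_F(y^*,\cdot)$, $y^*\in Y_F^*$, are continuous. If $\bar x$ is $M$-optimal and $(P)$ is $\partial_H$-regular at $\bar x$, then the conclusion of Theorem 2 holds with $D=\partial_H$.*

*Proof.* It suffices to establish (E). The sets $J(x)$ of maximizers in (1) are nonempty, convex and weak* compact, and $J$ has closed graph. For a lens essential for $\rho$ and for $i=0,1$, define the compact sets
$$K_i=\{x\in K:\rho(x)\ge\psi_i(x)\},$$
$$Z_i=\{(x,y^*)\in K\times\mathbb B_{Y^*}:-C_F(y^*,x)\ge\psi_i(x)\}.$$
Let $\Gamma_i$ be the graph of $J$ over $K_i$. The projection $(\Gamma_0,\Gamma_1)\to(K_0,K_1)$ induces an isomorphism in cohomology and factors through $(Z_0,Z_1)$. Hence $H_c^*(Z_0\setminus Z_1)\neq0$.

Some fiber of the projection of $Z_0\setminus Z_1$ to $\mathbb B_{Y^*}$ must then have nonzero $H_c^*$. In other words, the lens is essential for $-C_F(y^*,\cdot)$ for some $y^*\in Y_F^*\cap\mathbb B_{Y^*}$. Since $\partial\rho\subset\partial_H\rho$, Lemma 3 yields (E). □

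**REMARK 2.** Theorems 3 and 4 and Proposition 2 give $S_n\varphi\subset\partial_H\varphi$ for definable locally Lipschitz $\varphi$. The inclusion is strict for the second function in Example 1. Thus Theorem 2 is strictly sharper than Theorem 4 on definable Lipschitz data.

## 5. Application

Let $X$ be an Asplund space, and consider the mathematical programming problem with uncertain constraints
$$(P^*)\quad\min f(x)\quad\text{subject to}\quad\begin{cases}g_i(G_i(x),y)\le0\ \text{ for all }y\in Z_i,& i=1,\dots,r,\\ h_j(x)=0,&j=1,\dots,s.\end{cases}$$
The functions $f,h_j:X\to\mathbb R$ and $G_i:X\to\mathbb R^{n_i}$ are locally Lipschitz, and each $Z_i\subset\mathbb R^{m_i}$ is nonempty, compact and convex. Each $g_i:\mathbb R^{n_i}\times Z_i\to\mathbb R$ is continuous, definable, concave in $y$, and locally Lipschitz in its first variable uniformly in $y$.

Let $k_i$ bound the dimensions of the relative superdifferentials of the functions $g_i(u,\cdot)$ on $\operatorname{ri}Z_i$. One can take $k_i=m_i$ in general, and $k_i=0$ if these functions are differentiable there. Put
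$$A_i(u,y)=\operatorname*{Lim\,sup}_{(u',y')\to(u,y),\ y'\in Z_i}S_{k_i}g_i(\cdot,y')(u').$$
The following rule uses one value of the parameter for each constraint, and no convex hull.

**THEOREM 5.** *Let $\bar x$ be a local solution of $(P^*)$. There are $y_i\in Z_i$, $p_i\in A_i(G_i(\bar x),y_i)$, and multipliers $\lambda_0,\dots,\lambda_r\ge0$ and $\mu_1,\dots,\mu_s\in\mathbb R$, not all zero, such that*
$$\begin{cases}0\in\lambda_0\partial f(\bar x)+\displaystyle\sum_{i=1}^r\lambda_i\,\partial\langle p_i,G_i\rangle(\bar x)+\sum_{j=1}^s\mu_j\,\partial^0h_j(\bar x),\\[2mm] \lambda_i\,g_i(G_i(\bar x),y_i)=0,\qquad i=1,\dots,r.\end{cases}$$

*Proof.* Put $V_i(u)=\max_{y\in Z_i}g_i(u,y)$. Mordukhovich's multiplier rule for Lipschitz programs [19, Section 5.1] gives multipliers, not all zero, with $\lambda_iV_i(G_i(\bar x))=0$ and
$$0\in\lambda_0\partial f(\bar x)+\sum_i\lambda_i\partial(V_i\circ G_i)(\bar x)+\sum_j\mu_j\partial^0h_j(\bar x).$$
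By the chain rule [19, Section 3.2], each element of $\partial(V_i\circ G_i)(\bar x)$ lies in $\partial\langle p_i,G_i\rangle(\bar x)$ for some $p_i\in\partial V_i(G_i(\bar x))$. Theorem 1 and the compactness of $Z_i$ provide a maximizer $y_i$ with $p_i\in A_i(G_i(\bar x),y_i)$. □
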